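\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{One recursion for the local convergence of stochastic gradient descent with resampling and reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When stochastic gradient descent starts near a non-degenerate local minimum and takes steps $\gamma/(k+m)^p$, it stays nearby with high probability, and its mean squared error on that event is $O(k^{-p})$. An and Ying established this, with explicit leading constants, for uniform sampling and for their resampling-reweighting scheme.

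We give a short, self-contained proof of their theorem. Both conclusions come from one inequality between real numbers. Summing it bounds the probability of escape, and one induction, the same for every $p\in(1/2,1]$, gives the rate with the stated constants. The proof needs no auxiliary martingale, optional stopping theorem, maximal inequality or lemma of Chung. It also gives a bound at every iteration and smaller constants.
\end{abstract}

\section{Introduction}
This paper concerns stochastic gradient descent (SGD) near a local minimum of a non-convex empirical loss. If the Hessian at the minimum is positive definite, each step contracts the squared distance to it on average, up to a noise term. The contraction holds only in a neighborhood, and the noise can push the iterates out. A local convergence theorem must therefore show both that escape is unlikely and that the remaining trajectories converge quickly.

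An and Ying \cite{AY} proved such a theorem for SGD and for a resampling-reweighting (RR) scheme, which draws each term of the loss with probability proportional to the norm of its gradient. Their proof handles the two tasks separately. For escape, it accumulates the noise in a martingale $M_k$ and a sum of squares $S_k$, forms the submartingale $M_k^2+S_k$, and compares the events on which this process is small with the events on which the iterates stay. For the rate, it derives a second recursion and passes to its asymptotics. We show that the second recursion does both jobs, once a term that is usually discarded is kept, and that it can be solved in a few lines.

\subsection{Main contributions}
\begin{enumerate}
\item We prove the local convergence theorem of \cite[Section 3.3]{AY} in full from the single scalar inequality \eqref{key}. The only random quantity we track is the squared distance to the minimum.
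\item We solve the recursion with one explicit comparison sequence, which has the required leading constant both for $p=1$ and for $p<1$. The induction has no cases and uses no expansion of the step size.
\item The same computation gives a non-asymptotic bound, lowers the noise constants for both schemes, and removes the factor $1/(1-\delta)$ from the rates.
\end{enumerate}

\subsection{Related work}
The argument in \cite{AY} adapts that of Mertikopoulos, Hallak, Kavis and Cevher \cite[Theorem 4]{MHKC}, and refers to their appendix for several steps. An earlier theorem of the same form, for extra-gradient methods, is due to Hsieh, Iutzeler, Malick and Mertikopoulos \cite[Theorem 6]{HIMM}. The approach was extended to gradient domination conditions in \cite{W,WKAD}. Sampling in proportion to gradient norms appears in \cite{ZZ}.

The shortest earlier route to the escape estimate that we know is Kushner's stochastic Lyapunov method \cite{K,KY}, which Ko and Li \cite{KL} apply to SGD in the more general setting of non-isolated minima. One perturbs the squared distance, stops it at the exit time, verifies that the result is a supermartingale, and applies optional stopping. The rate is then a separate estimate. Recent work on large learning rates \cite{EXTMV} likewise uses a stopped process with Doob's inequality for stability and a killed process for the rate. Our escape bound is of Kushner's type. The device behind it, charging each first exit the height of the threshold, is the classical one behind maximal inequalities, and \cite{MHKC,AY} apply it to $M_k^2+S_k$. The saving here comes from applying it inside the recursion that the rate requires anyway.

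That recursion is usually solved by two lemmas of Chung \cite[Lemmas 1 and 4]{C}, one for $p=1$ and one for $p<1$. Subtracting a comparison sequence and multiplying the contraction factors is a standard way to prove such lemmas. See Jiang, Li, Milzarek and Qiu \cite{JLMQ}, whose non-asymptotic Lemma 2.4 keeps the two cases and, for $p<1$, has an extra factor larger than one in the leading constant. For $p=1$, a direct induction is well known from Nemirovski, Juditsky, Lan and Shapiro \cite{NJLS} and from \cite[Theorem 4.7]{BCN}. Our comparison sequence extends that induction to $p<1$ without losing the constant. None of these results is used as an input below.

\section{Main idea from a model case}
This section is motivation only, and the proof does not depend on it.

Suppose first that escape is impossible and that the step size is $\eta_k=\gamma/t$, where $t=k+m$. With curvature $\alpha$ and stochastic gradients of second moment at most $s^2$, the mean squared error obeys
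\[
u_{k+1}\le\Big(1-\frac{\rho}{t}\Big)u_k+\frac{\gamma^2s^2}{t^2},\qquad \rho=2\alpha\gamma.
\]
For $\rho>1$, the classical induction propagates the bound $u_k\le c/t$ with
\[
c=\frac{\gamma^2s^2}{\rho-1}=\frac{s^2}{4\alpha^2}\Big(\rho+\frac{\rho}{\rho-1}\Big).
\]
A schedule $\gamma/t^p$ is a $1/t$ schedule whose numerator, and hence $\rho$, grows with $k$. The first summand in $c$ then increases, which only helps the induction. The second decreases, so we freeze it at its initial value. Freezing changes nothing when $p=1$, and it affects only a lower order term when $p<1$.

Now allow escape, and discard a trajectory when it first leaves the ball of radius $r$ about the minimum. Each discarded trajectory takes away a squared error of at least $r^2$. The total mean squared error supplied by the initialization and the noise is at most $u_1+s^2\sum_k\eta_k^2$. If this is small compared with $r^2$, few trajectories can be discarded.

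\section{Analysis of the general case}

\subsection{The two schemes}
Let $L=\frac1n\sum_{i=1}^n l_i$ be a smooth empirical loss on $\R^d$, and let $\|\cdot\|$ be the Euclidean norm. The assumptions are those of \cite{AY}. The point $\theta_*$ is a local minimum of $L$, and $\nabla^2L\succcurlyeq\alpha I$ on a convex compact neighborhood $\K$ of $\theta_*$, where $\alpha>0$. Since $\nabla L(\theta_*)=0$, integration along the segment from $\theta_*$ to $\theta$ gives
\begin{equation}\label{convex}
\langle\theta-\theta_*,\nabla L(\theta)\rangle\ge\alpha\|\theta-\theta_*\|^2,\qquad\theta\in\K.
\end{equation}
Fix any Borel neighborhood $\U\subset\K$ of $\theta_*$, bounds $\sigma_i\ge\sup_{\U}\|\nabla l_i\|$, and a radius $r>0$ such that the closed ball $B(\theta_*,r)$ lies in $\U$.

Both schemes take the form
\[
\theta_{k+1}=\theta_k-\eta_kV_k,\qquad \eta_k=\frac{\gamma}{(k+m)^p},\qquad k\ge1.
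\]
Given the history $\F_k=\sigma(\theta_1,\dots,\theta_k)$, the vector $V_k$ is drawn as follows.
\begin{itemize}
\item SGD picks $j$ uniformly and sets $V_k=\nabla l_j(\theta_k)$.
\item RR computes $C_k=\frac1n\sum_i\|\nabla l_i(\theta_k)\|$, picks $j$ with probability $\|\nabla l_j(\theta_k)\|/(nC_k)$, and sets $V_k=C_k\nabla l_j(\theta_k)/\|\nabla l_j(\theta_k)\|$. If $C_k=0$, it sets $V_k=0$.
\end{itemize}
The noise constants of \cite{AY} are
\begin{equation}\label{s}
s^2=\max_j\sigma_j^2\quad\text{for SGD},\qquad s^2=\frac1n\sum_{i=1}^n\sigma_i^2\quad\text{for RR}.
\end{equation}
Whenever $\theta_k\in\U$, both schemes satisfy
\begin{equation}\label{moments}
\E[V_k\mid\F_k]=\nabla L(\theta_k),\qquad \E[\|V_k\|^2\mid\F_k]\le s^2.
\end{equation}
This is immediate for SGD. For RR, the probability and the weight of each nonzero gradient multiply to $1/n$, and $\|V_k\|^2=C_k^2\le(\frac1n\sum_i\sigma_i)^2\le s^2$.

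\subsection{Stability and local convergence}
Define the decreasing events
\[
E_k=\{\theta_1,\dots,\theta_k\in\U\}\in\F_k,\qquad E_\infty=\bigcap_{k\ge1}E_k.
\]
If $\theta_1$ is random, probabilities and expectations in the theorem are conditional on $\{\theta_1\in\U_1\}$. This event belongs to $\F_1$, so the conditioning preserves \eqref{moments}. As in the proof in \cite{AY}, the offset $m$ is chosen after $\delta$.

\begin{theorem}[An and Ying \cite{AY}]\label{main}
Let $p\in(1/2,1]$ and $\gamma>0$, with $2\alpha\gamma>1$ if $p=1$. Fix $\delta\in(0,1)$ and put $\U_1=B(\theta_*,r\sqrt{\delta/2})$. For all sufficiently large $m$, either scheme started at $\theta_1\in\U_1$ satisfies
\[
\P(E_\infty)\ge1-\delta.
\]
Moreover, with $s^2$ as in \eqref{s},
\begin{align*}
\E[\|\theta_k-\theta_*\|^2\mid E_\infty]&\le\frac{\gamma^2s^2}{(1-\delta)(2\alpha\gamma-1)k}+o(1/k)&&\text{if }p=1,\\
\E[\|\theta_k-\theta_*\|^2\mid E_\infty]&\le\frac{\gamma s^2}{2\alpha(1-\delta)k^p}+o(1/k^p)&&\text{if }p<1.
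\end{align*}
\end{theorem}

\begin{proof}
The sequence $\rho_k=2\alpha(k+m)\eta_k=2\alpha\gamma(k+m)^{1-p}$ is nondecreasing. The hypotheses on $p$ and $\gamma$ ensure that, for all large $m$,
\begin{equation}\label{m}
\rho_1>1,\qquad 2\alpha\eta_1\le1,\qquad s^2\sum_{k\ge1}\eta_k^2\le\frac{\delta r^2}{2}.
\end{equation}
Write $D_k=\|\theta_k-\theta_*\|^2$, $u_k=\E[D_k\one_{E_k}]$ and $q_k=\P(E_k)$. Then $q_1=1$ and $u_1\le\delta r^2/2$.

\medskip\noindent\emph{The recursion.}
On $E_k$, expanding the square and using \eqref{convex} and \eqref{moments} gives
\[
\E[D_{k+1}\mid\F_k]\le D_k-2\eta_k\langle\theta_k-\theta_*,\nabla L(\theta_k)\rangle+s^2\eta_k^2\le(1-2\alpha\eta_k)D_k+s^2\eta_k^2.
\]
Integrate over $E_k$. Since $D_{k+1}>r^2$ on $E_k\setminus E_{k+1}$, we get
\begin{equation}\label{key}
\boxed{\;u_{k+1}+r^2(q_k-q_{k+1})\le(1-2\alpha\eta_k)u_k+s^2\eta_k^2\,q_k.\;}
\end{equation}

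\medskip\noindent\emph{Escape.}
The right side of \eqref{key} is at most $u_k+s^2\eta_k^2$. Summing over $k$ therefore gives
\[
r^2\big(1-\P(E_\infty)\big)\le u_1+s^2\sum_{k\ge1}\eta_k^2\le\delta r^2.
\]

\medskip\noindent\emph{Rate.}
Write $t=k+m$ and define the nondecreasing sequence
\[
c_k=\frac{s^2}{4\alpha^2}\Big(\rho_k+\frac{\rho_1}{\rho_1-1}\Big).
\]
Since $\frac{\rho_1}{\rho_1-1}\ge\frac{\rho_k}{\rho_k-1}$, we have $(\rho_k-1)c_k\ge\frac{s^2}{4\alpha^2}\rho_k^2=s^2\eta_k^2t^2$. Hence \eqref{key} implies
\[
u_{k+1}\le\Big(1-\frac{\rho_k}{t}\Big)u_k+\frac{(\rho_k-1)c_k}{t^2}
=\Big(1-\frac{\rho_k}{t}\Big)\Big(u_k-\frac{c_k}{t}\Big)+\frac{t-1}{t^2}\,c_k.
\]
The last term is at most $c_{k+1}/(t+1)$, and $0\le1-\rho_k/t\le e^{-\rho_1/t}\le\big(\frac{t}{t+1}\big)^{\rho_1}$. By induction on $k$,
\begin{equation}\label{rate}
u_k-\frac{c_k}{k+m}\le u_1\Big(\frac{1+m}{k+m}\Big)^{\rho_1},\qquad k\ge1.
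\end{equation}
The right side is $o(1/k)$ because $\rho_1>1$. By the definition of $c_k$,
\[
\frac{c_k}{k+m}=\frac{\gamma^2s^2}{(2\alpha\gamma-1)(k+m)}\quad\text{if }p=1,\qquad
\frac{c_k}{k+m}=\frac{\gamma s^2}{2\alpha(k+m)^p}+O(1/k)\quad\text{if }p<1.
\]
Finally, $E_\infty\subset E_k$ gives $\E[D_k\mid E_\infty]\le u_k/(1-\delta)$, and both rates follow.
\end{proof}

\subsection{Comments on the constants}
The following refinements are by-products of the proof and are not needed for the theorem.

\begin{remark}[Explicit bounds]
Inequality \eqref{rate} holds at every iteration. It shows that the remainders in Theorem \ref{main} can be taken to be $O(k^{-2\alpha\gamma})$ for $p=1$ and $O(1/k)$ for $p<1$. The requirement \eqref{m} on $m$ is explicit as well, since $\sum_k\eta_k^2\le\gamma^2m^{1-2p}/(2p-1)$. Neither $\U$ nor $\U_1$ depends on the step sizes.
\end{remark}

\begin{remark}[Smaller noise constants]
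The schemes enter the proof only through \eqref{moments}. That condition, and hence the theorem, also holds with
\[
s^2=\frac1n\sum_{i=1}^n\sigma_i^2\quad\text{for SGD},\qquad
s^2=\Big(\frac1n\sum_{i=1}^n\sigma_i\Big)^2\quad\text{for RR}.
\]
Thus SGD already satisfies the bound stated for RR in \cite{AY}. The RR scheme keeps the better upper bound: the two values above differ by the empirical variance of $\sigma_1,\dots,\sigma_n$.
\end{remark}

\begin{remark}[Removing the factor $1/(1-\delta)$]
Take $\U=B(\theta_*,r)$ and put $v_k=u_k/q_k=\E[D_k\mid E_k]$. Since $v_{k+1}\le r^2$, the left side of \eqref{key} is at least $q_kv_{k+1}$. Dividing by $q_k$ gives
\[
v_{k+1}\le(1-2\alpha\eta_k)v_k+s^2\eta_k^2,
\]
so \eqref{rate} holds with $v$ in place of $u$. Now $\E[D_k\mid E_\infty]\le v_kq_k/\P(E_\infty)$ and $q_k/\P(E_\infty)\to1$. Both rates in Theorem \ref{main} therefore hold without the factor $1/(1-\delta)$. This argument applies to any initial distribution for which $\P(E_\infty)>0$.
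\end{remark}

\section{Conclusion}
The mean squared error of the trajectories that have not yet escaped satisfies a recursion in which the probability of escape appears as a boundary term. Summing this recursion gives stability, and viewing the step size as a $1/k$ schedule with a growing numerator gives the rate. Together these prove the theorem of An and Ying, for SGD and the RR scheme at once, from the two moment conditions \eqref{moments}.

\end{document}
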